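# Linear Response and Sum-of-Squares Consistency of Beliefs to Degree Exponential in the Girth

Claude

*Autonomous unpublished manuscript*

**Keywords:** Belief Propagation, Linear Response, Sum of Squares, Kesten–Stigum Bound, Girth

## Abstract

The beliefs computed by belief propagation on a graph with cycles need not be the marginals of any distribution. We ask how many levels of the sum-of-squares hierarchy are needed to detect this. We show that if linear response vanishes along all sufficiently long walks in a graph of bounded degree and large girth $g$, then the beliefs survive $e^{\Omega(g)}$ levels. We then show how hidden variables can force linear response to vanish in this way. As a result, every positive symmetric edge belief strictly below the Kesten–Stigum bound survives $e^{\Omega(g)}$ levels on *every* $d$-regular graph of large girth. On near-Ramanujan graphs of large girth, that many levels bound a fixed symmetric pairwise objective no better than a constant number of levels, up to any fixed error. In particular, no regular graph of fixed degree and logarithmic girth has a sum-of-squares proof of subpolynomial degree that its independence ratio is below $(2-o_d(1))/\sqrt d$.

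## 1 Introduction

Belief propagation (BP) returns node and edge beliefs that agree locally but may admit no joint distribution. Welling and Teh [20] differentiated these beliefs with respect to the node potentials and found that the resulting linear response covariance is positive semi-definite. BP thus satisfies a global constraint of the kind that semidefinite relaxations impose explicitly [19]. This is only the first constraint in the sum-of-squares hierarchy, whose last level describes the true marginals.

In this paper we study how far into this hierarchy the beliefs reach. The argument has three parts.

1. If linear response vanishes along every walk of some fixed length, then on graphs of bounded degree and large girth $g$ the beliefs and their linear response covariances extend to level $e^{\Omega(g)}$ (theorem 1).
2. Beliefs satisfying a strong stability condition can be given this property by adding hidden variables and arbitrarily little noise (theorem 2).
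3. For symmetric models on regular graphs, the Kesten–Stigum condition suffices, again after an arbitrarily small change (theorem 3).

Theorem 4 combines these steps. It needs no randomness in the graph and no assumption on its spectrum. For near-Ramanujan graphs of large girth we also prove a converse. This determines the value of the hierarchy on symmetric pairwise objectives, up to any fixed error, at all levels from a large constant to $e^{\Omega(g)}$ (theorem 5). The constants depend on the model and on the error.

Lower bounds at high levels are known for constraints that support a pairwise independent distribution [6, 10]. There linear response vanishes across a single factor, which excludes nontrivial pairwise interactions. For pairwise problems of constant degree, the closest results we know of are as follows. Sherali–Adams lower bounds hold at polynomially many levels [8]. For max-cut on random regular graphs there is a degree-four sum-of-squares bound [18]. For independent sets in sparse Erdős–Rényi graphs, level $k$ cannot certify a ratio $o(1/(k^4\sqrt d))$ [11]. Failure of all constant levels below the Kesten–Stigum threshold was conjectured in [5], and conditional hardness results based on Ramanujan base graphs appear in [4, 13]. We recover the high levels of the pairwise independent theory for pairwise problems, with sharp leading constants, on all regular graphs of large girth.

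Sections 2 and 3 fix the notation. Sections 4, 5 and 6 carry out the three steps above. Section 7 gives the main consequences, and section 8 discusses their limits.

## 2 Beliefs and Linear Response

Let $G$ be a finite simple graph with a finite-valued variable $x_i$ at each node. By *beliefs* we mean distributions $b_i>0$ on the nodes and $b_{ij}\ge0$ on the edges, where $b_{ij}$ has marginals $b_i$ and $b_j$. Factor graphs are included by treating each factor as a node. Put
$$\rho_{ij}=\frac{b_{ij}}{b_ib_j}-1 .$$
Every BP fixed point supplies such beliefs. Conversely, the beliefs form the fixed point with uniform messages of the model $\prod b_i\prod(1+\rho_{ij})$.

Write $E_0$ for expectation under $\prod_i b_i$. Let $\phi_i$ be a vector whose entries are an orthonormal basis of the mean-zero functions of $x_i$. Then
$$\rho_{ij}=\phi_i^TT_{ij}\phi_j,\qquad T_{ji}=T_{ij}^T,\qquad \|T_{ij}\|\le1 .$$

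A *walk* will always mean a non-backtracking walk. For a walk $\gamma=(i_0,\dots,i_n)$ let $T_\gamma=T_{i_0i_1}\cdots T_{i_{n-1}i_n}$. In these coordinates, the linear part of the super-message update of [20] is the matrix $L$ on directed edges with blocks
$$L\big((i,j),(j,l)\big)=T_{ij}\qquad(l\ne i).$$
Iterating the update sums the series $C_{ij}=\sum_{\gamma:i\to j}T_\gamma$ for the linear response covariance. We say that the beliefs *terminate at $R$* if $T_\gamma=0$ for every walk with $R$ edges.

## 3 Pseudo-Distributions and Sparse Graphs

A function has degree at most $k$ if it is a sum of functions of at most $k$ variables. A *pseudo-distribution of level $k$* is a linear functional $\tilde E$ on the functions of degree at most $2k$ such that
$$\tilde E1=1,\qquad \tilde Ef^2\ge0\quad\text{whenever }\deg f\le k .$$
No sum-of-squares proof of degree $2k$ can exclude the marginals of such a functional.

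Call $G$ *$(N,\lambda)$-sparse* if its girth exceeds $\lambda$ and every subgraph $F$ with at most $N$ nodes satisfies
$$|E(F)|\le(1+1/\lambda)|V(F)| .$$
A graph of average degree $\bar d\ge2$ and girth $g$ has at least $(\bar d-1)^{g/2-1}$ nodes [1]. Hence
$$\text{girth }g>\lambda\quad\Longrightarrow\quad(N,\lambda)\text{-sparse for all }N<(1+2/\lambda)^{g/2-1}. \tag{1}$$

## 4 Terminating Linear Response

**Theorem 1** *Let $\lambda=200(R+1)$, and let $G$ be $(N,\lambda)$-sparse with maximum degree $\Delta$. Suppose the beliefs terminate at $R$. For every $1\le k\le N/(10\Delta\lambda^2)$ there is a pseudo-distribution of level $k$ with marginals $b_i,b_{ij}$ and with $\tilde E[\phi_i\phi_j^T]=C_{ij}$ for all $i\ne j$.*

We will show that the form $\tilde E[fg]$ stays nondegenerate on a suitable space while the correlations are turned on, so that it cannot lose positivity. This deformation principle is familiar from Hodge theory [17]. The closures and the cost function below adapt ideas from [6, 10].

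Throughout this section $h=R+1$ and $r=20h$, so that $\lambda=10r$. Fix an irrational $\eta\in(1/(5r),1/(4r))$ and define
$$c(F)=|V(F)|-(1-\eta)|E(F)| .$$
Sparsity gives $c(F)\ge|V(F)|/\lambda$ whenever $|V(F)|\le N$.

### 4.1 The Functional

**Lemma 1** *Let $H$ be a connected subgraph with at least one edge and at most $N$ nodes, some of them marked. Suppose that*

1. *every leaf is marked;*
2. *every path whose interior nodes are unmarked and of degree two has at most $h$ edges;*
3. *every node is within distance $r$ in $H$ of at most two marked nodes.*

*Then $H$ is a path with at most $h$ edges, and its marked nodes are its two ends.*

*Proof:* If some node is within distance $r$ of all others, the girth makes $H$ a tree. It has at most two marked nodes, and the claim follows.

Otherwise, call a node essential if it is marked or has degree at least three, and let there be $\nu$ essential nodes. A geodesic of length $r$ from a marked node contains at least $20$ of them. By condition 3, at most $\nu/10$ nodes are marked. The essential nodes therefore divide $H$ into $\mu\ge1.35\nu$ paths, each with at most $h$ edges. Then
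$$|E(H)|-|V(H)|=\mu-\nu\ge\mu/4\ge|E(H)|/(4h),$$
contrary to sparsity. $\square$

Call a subgraph $U$ *closed* if no path with at most $2r$ edges, all outside $U$, joins two distinct nodes of $U$.

Any subgraph $U_0$ with at most $4\Delta\lambda k$ nodes lies in a closed subgraph with at most $N/2$ nodes. To see this, repeatedly add an offending path with its interior outside the current subgraph. Each addition lowers $c$ by more than $1/2$ and adds fewer than $2r$ nodes. Since $c\ge0$, the process stops within $2|V(U_0)|$ steps.

For a function $f$ of the variables of such a closed $U$, define
$$\tilde Ef=E_0\Big[f\prod_{e\in E(U)}(1+\rho_e)\Big]. \tag{2}$$
This value does not change when $U$ is enlarged to any subgraph with at most $N$ nodes. Expand the additional factors over edge sets $H$, as in the loop series [9], and mark the nodes of $U$. An unmarked leaf makes a term vanish. By termination, so does a path violating condition 2. Condition 3 holds because $U$ is closed. Any component of a surviving nonempty $H$ would thus be a short path between two nodes of $U$, which is impossible.

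Comparing two choices of $U$ with their union shows that (2) defines one linear functional. The empty subgraph is closed, so $\tilde E1=1$. A path with at most $2r$ edges is closed, and so is a pair of nodes at distance greater than $2r$. This gives the stated marginals and covariances. It remains to prove positivity.

### 4.2 The Cost of a Monomial

For a set of nodes $A$, put
$$c(F;A)=c(F)+\tfrac34|A\setminus V(F)|,\qquad \sigma(A)=\min_{|V(F)|\le N}c(F;A).$$
Suppose $\sigma(A)\le k$, and let $F$ be a minimizer. Then $|V(F)\cup A|\le\lambda k$. We use three further facts.

- The cost is modular: $c(F\cap Y;A)+c(F\cup Y;A)=c(F;A)+c(Y;A)$.
- All minimizers have the same number of edges, because $\eta$ is irrational.
- No path with at most $2r$ edges outside $F$ joins two distinct nodes of $V(F)\cup A$. Adding a minimal such path would change the cost by at most $2r\eta-1+2\cdot\frac14<0$.

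A *monomial* with support $A$ is a product $\chi=\prod_{i\in A}\chi_i$, where $\chi_i$ is an entry of $\phi_i$. Let $\mathcal V$ be the span of the monomials with $\sigma(A)\le k$. It contains all functions of degree at most $k$.

**Lemma 2** *Suppose that all $b_{ij}>0$, and let $\chi\in\mathcal V$ be a monomial with support $A$. There is $g\in\mathcal V$ such that*
$$\tilde E[g\chi']=\mathbf 1\{\chi'=\chi\}$$
*for every monomial $\chi'$ whose support $B$ satisfies $\sigma(B)\le\sigma(A)$.*

*Proof:* Let $F$ be an inclusion-minimal minimizer for $A$, and put $I=A\setminus V(F)$.

Positivity gives $\|T_{ij}\|<1$, so the covariance matrix of $(\phi_i,\phi_j)$ under $b_{ij}$ is invertible. For $i\in I$ and a neighbor $j$, there is thus a linear combination $\ell_{ij}$ of the entries of $\phi_i,\phi_j$ with
$$E_{b_{ij}}[\ell_{ij}\mid x_i]=\chi_i,\qquad E_{b_{ij}}[\ell_{ij}\mid x_j]=0 .$$
Set
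$$\ell_i=\sum_{j\sim i}\ell_{ij}-(\deg i-1)\chi_i,\qquad 
g=\prod_{e\in E(F)}(1+\rho_e)^{-1}\prod_{i\in A\cap V(F)}\chi_i\prod_{i\in I}\ell_i .$$
The coefficients of $\ell_i$ form a row of the inverse linear response covariance in section 6 of [20]. Each term of $g$ depends on $V(F)$ and at most $|I|$ other variables, so $g\in\mathcal V$.

*The surviving terms.* Evaluate $\tilde E[g\chi']$ on a closed subgraph containing $F$, $A$, $B$ and all edges at $I$. The factors on the edges of $F$ cancel. The nodes of $I$ are pairwise nonadjacent. We can write $(1+\rho_{ij})\ell_{ij}=\chi_i+\hat\rho_{ij}$, where $\hat\rho_{ij}$ has mean zero in each variable separately. It follows that
$$\ell_i\prod_{j\sim i}(1+\rho_{ij})=\sum_{Q}\Big[(1-|Q|)\chi_i\prod_{j\in Q}\rho_{ij}+\sum_{j\in Q}\hat\rho_{ij}\prod_{l\in Q\setminus j}\rho_{il}\Big], \tag{3}$$
where $Q$ runs over sets of neighbors of $i$.

Expanding the remaining factors gives one term for each edge set $H$ disjoint from $E(F)$. A nonzero term satisfies the following conditions.

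(a) Every node in exactly one of $A$ and $B$ meets $H$.

(b) Every leaf of $H$ lies in $B\cup(A\cap V(F))$. For $i\in I$ this uses (3): when $|Q|=1$, only $\hat\rho_{ij}$ remains.

(c) Every path whose interior nodes have degree two and avoid $A\cup B$ has at most $h$ edges. A longer one contains $R$ consecutive unmodified factors $\rho_e$.

We show that $H$ must be empty. The only term left is then $E_0[\chi\chi']$, as required.

*Their shape.* Let $F'$ be a minimizer for $B$. Color $V(F')\cup B$ red and $V(F)\cup A$ blue, allowing a node to have both colors. In $H^*=H\setminus E(F')$, distinct nodes of the same color are more than $2r$ apart. Mark all colored nodes. Unmarked nodes have the same degree in $H^*$ as in $H$, so lemma 1 applies.

Thus $H^*$ is a disjoint union of paths with at most $h$ edges. Each joins a node that is only red to a node that is only blue. By (b), every blue end lies in $A\cap V(F)$. By (a), every node of $A$ that is not red is a blue end.

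*Comparing costs.* Let $Y$ consist of $F'$ and those paths whose red end lies in $V(F')$, and let there be $p$ such paths. Each adds at most $\eta h<1/4$ to $c$.

A node of $A\setminus V(Y)$ either belongs to $B\setminus V(F')$ or is the blue end of another path. Sending nodes of the second kind to their red ends shows that $|A\setminus V(Y)|\le|B\setminus V(F')|$. By modularity and the optimality of $F$,
$$c(F\cap Y;A)\le c(Y;A)\le\sigma(B)+p/4 . \tag{4}$$

The $p$ blue ends in $Y$ are isolated in $F\cap Y$. Deleting them lowers the cost by $p/4$. The result is a subgraph of $F$ with cost at most $\sigma(A)$, so it equals $F$. But it contains no blue end of any path, whereas $F$ contains all of them. Therefore $H^*$ is empty.

Now $Y=F'$, $F\subseteq F'$ and $H\subseteq E(F')\setminus E(F)$. By (4), $F'$ is also a minimizer for $A$, so it has as many edges as $F$. Hence $H$ is empty. $\square$

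*Proof of theorem 1:* Replace every $\rho_e$ by $t\rho_e$ with $0\le t<1$. These beliefs are positive and terminate at $R$, and $\mathcal V$ does not depend on $t$. Given a nonzero $f\in\mathcal V$, apply lemma 2 to a monomial of $f$ with largest $\sigma$. This gives $g\in\mathcal V$ with $\tilde E_t[fg]\ne0$.

The symmetric matrix $\tilde E_t[\chi\chi']$ is therefore nonsingular for every $t<1$. It is continuous in $t$ and equals the identity at $t=0$. So it is positive definite for $t<1$ and positive semi-definite at $t=1$. $\square$

## 5 Making Linear Response Terminate

Termination is rare among ordinary models. We now add hidden variables whose response cancels the long-range response of the original variables exactly.

A *twist* $O$ assigns orthogonal matrices of a common size to the directed edges, with $O_{ji}=O_{ij}^T$. Let $L^O$ be $L$ with $T_{ij}$ replaced by $T_{ij}\otimes O_{ij}$. The beliefs are *twist-stable with constant $\kappa$* if
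$$\|(I-tL^O)^{-1}\|\le\kappa\qquad\text{for all twists }O\text{ and all }t\in[0,1].$$

**Theorem 2** *For all $\Delta,\kappa,p_0>0$ and $\tau\in(0,1)$ there is $R$ with the following property. Let $G$ have maximum degree at most $\Delta$ and girth greater than $R$. Let the beliefs be twist-stable with constant $\kappa$, with all $b_i\ge p_0$. Then there are beliefs for enlarged finite-valued variables $(x_i,z_i)$ that terminate at $R$ and give $(x_i,x_j)$ the law $\tau b_{ij}+(1-\tau)b_ib_j$ on every edge.*

The proof occupies the rest of this section. Put $y=(1-\tau)p_0/4$. All lengths below depend only on $\Delta,\kappa,y$, and the girth is assumed large compared with them.

### 5.1 A Small Correction with a Finite Inverse

Consider matrix-valued functions on walks, with the operations
$$(AB)_\gamma=\sum_{\gamma=\gamma_1\gamma_2}A_{\gamma_1}B_{\gamma_2},\qquad 
A^\dagger_\gamma=(A_{\bar\gamma})^T,\qquad
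\|A\|_1=\sup_i\sum_{\gamma\text{ from }i}\|A_\gamma\| .$$
Here $\bar\gamma$ is the reversed walk. The functions of finite norm form a Banach algebra, whose unit is supported on walks of length zero. We regard $T$ as an element supported on single edges.

If $A$ is supported on walks $(i_0,\dots,i_n)$ with $n\ge2$, define a matrix $A^O$ on directed edges by adding $A_\gamma\otimes O_\gamma$ to the block $\big((i_0,i_1),(i_n,i_{n-1})\big)$. For $A=A^\dagger$, the Schur test gives $\|A^O\|\le\|A\|_1$. Also
$$(T^n)^O=(L^O)^{n-1}\Theta, \tag{5}$$
where $\Theta\big((i,j),(j,i)\big)=T_{ij}\otimes O_{ij}$ and $\|\Theta\|\le1$.

**Lemma 3** *There are $r_0$ and $\delta=\delta^\dagger$, supported on lengths $2,\dots,r_0$, such that $\|\delta^O\|\le y^2/\pi$ for every twist and $(1-T-\delta)^{-1}$ is supported on lengths at most $r_0$.*

*Proof:* Let $\Sigma$ be the closed disc of radius $\Delta+1$ about zero, with the open $1/(2\kappa)$-neighborhood of $[1,\infty)$ removed. Its interior contains the spectrum of every $L^O$, and the resolvents on its boundary have norm at most $2\kappa$.

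By Runge's theorem, $(\log(1-z)+z)/z^2$ is a uniform limit of real polynomials on $\Sigma$. We can therefore choose a polynomial $p(z)=-z+O(z^2)$ for which $(1-z-e^{p(z)})/z$ is as small on $\Sigma$ as we wish. Put $P=p(T)$. By (5) and Cauchy's formula we may arrange that
$$\|(1-T-e^P)^O\|\le y^2/(2\pi)\quad\text{for all }O .$$

Color the undirected paths of length at most $\deg p$ with boundedly many colors, so that paths of one color are node-disjoint. Write $P=\sum_aP_a$ accordingly. Then $P_a^\dagger=P_a$. Moreover $P_a^2=0$, since a path can only be followed by its own reversal, which backtracks. Put
$$W=\prod_a\Big(1+\frac{P_a}{2n}\Big),\qquad U=(WW^\dagger)^n .$$
Both $U$ and $U^{-1}$ are supported on walks of bounded length. Also $U=U^\dagger$, and $U$ agrees with $1-T$ on lengths zero and one. The Lie product formula gives $\|U-e^P\|_1=O(1/n)$, uniformly in $G$. Take $n$ large and $\delta=1-T-U$. $\square$

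### 5.2 Realizing the Correction

Call a directed edge $(i,j)$, together with an entry of $\phi_i$, a *port* based at $i$. Let $B_w$ be the set of ports based within distance $r_0$ of the node $w$. Put $M^O=\pi\delta^O/(2y^2)$, and let $M$ be this matrix for the trivial twist. By the girth assumption, $M$ has zero diagonal and each entry comes from at most one walk. We have $\|M^O\|\le1/2$.

We claim that $I/2+M$ is a sum of positive semi-definite matrices, each supported on some $B_w\times B_w$. The argument is a form of noncommutative Fejér–Riesz duality [15]. Such sums form a closed cone, so it suffices to test against a symmetric matrix $Z$ that is positive semi-definite on each $B_w$.

Choose Gram vectors $\xi_w(a)$, $a\in B_w$, for these blocks, all in the same dimension. For each edge $ij$, the two families have the same Gram matrix on $B_i\cap B_j$. So an orthogonal matrix $O_{ij}$ carries $\xi_j(a)$ to $\xi_i(a)$ there. Let $\xi(a)$ be the vector of $a$ at its own base. Transporting along the walks in the support of $\delta$ gives
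$$\langle Z,I/2+M\rangle=\langle\xi,(I/2+M^O)\xi\rangle\ge0,$$
which proves the claim.

We next use Krivine's sine device [12]. Apply the sine entrywise. The rows of $M$ have Euclidean norm at most $1/2$, so $I/2+\sin M-M$ is diagonally dominant. Hence $I+\sin M$ is also a sum of positive semi-definite matrices supported on the $B_w$. It is the covariance of $\Gamma=\sum_w\Gamma^w$, where the $\Gamma^w$ are independent centered Gaussian vectors supported on the $B_w$. For distinct ports,
$$y^2E[\operatorname{sgn}\Gamma_a\operatorname{sgn}\Gamma_{a'}]=\frac{2y^2}{\pi}M_{aa'} . \tag{6}$$

Replace each $\Gamma^w$ by a symmetric finite-valued approximation, called the *seed* of $w$, and put $Y_a=y\operatorname{sgn}\Gamma_a$. The errors in (6) can be made arbitrarily small, and they occur only for pairs in a common $B_w$. Remove each error $e$ by adding an independent random sign, multiplied by $\pm\sqrt{|e|}$, to the two ports concerned. Include this sign in the seed of $w$.

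The ports now have mean zero, absolute value at most $2y$, and exactly the covariances (6). Write $Y_{ij}$ for the vector of ports on $(i,j)$.

### 5.3 The Enlarged Beliefs

Let $z_i$ list the seeds of the nodes within distance $r_0+1$ of $i$. Then $Y_{ij}$ is a function of $z_j$. The laws of the $z_i$ and of neighboring pairs are beliefs, with densities $1+\rho^z_{ij}$. They terminate, since no seed is listed at every node of a long walk.

Give $(x_i,z_i)$ the product law and define
$$1+\rho'_{ij}=1-\tau+\tau\Big[(1+\rho_{ij})(1+\rho^z_{ij})+\phi_i\cdot Y_{ij}+Y_{ji}\cdot\phi_j\Big].$$
This is nonnegative because $\|\phi_i(x_i)\|_1\le1/p_0$. Its marginals are as required.

Split the mean-zero functions of $(x_i,z_i)$ into functions of $x_i$, functions of $z_i$, and products of mean-zero functions of each. The third part propagates separately and terminates. Up to a factor $\tau$ per edge, a signal in the first part either crosses an edge by $T$ or enters the second part through a port. By (6), an excursion through the second part along a walk $\gamma$ has weight exactly $\delta_\gamma$.

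The total weight from the first part back to itself along $\gamma$ is therefore
$$\tau^{|\gamma|}\sum_{n\ge0}\big((T+\delta)^n\big)_\gamma=\tau^{|\gamma|}\big((1-T-\delta)^{-1}\big)_\gamma .$$
This vanishes for $|\gamma|>r_0$. Any initial or final stretch in the second part has bounded length as well. The enlarged beliefs thus terminate, which proves theorem 2. $\square$

## 6 Symmetric Models on Regular Graphs

Fix $d\ge3$ and put $D=d-1$. A *symmetric model* consists of a finite set $\Omega$, an exchangeable law $\mu$ on $\Omega^d$ with positive marginal $p$, and a symmetric coupling of $p$ with itself.

Such a model defines beliefs on any $d$-regular graph. Node $i$ carries $W_i=(\omega_{ij})_{j\sim i}$ with law $\mu$. On an edge, $(\omega_{ij},\omega_{ji})$ follows the coupling, and the rest of $W_i$ and of $W_j$ are drawn independently given their own entries.

Two operators act on the mean-zero functions on $\Omega$. The operator $K$ is conditional expectation under the coupling, and
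$$Sf(\omega_1)=\sum_{a=2}^dE_\mu[f(\omega_a)\mid\omega_1].$$
We have $-1\le S\le D$, where the lower bound expresses $\operatorname{Var}\sum_af(\omega_a)\ge0$. The model is *below the Kesten–Stigum bound* if $KS$ has spectral radius less than $\sqrt D$.

We will use the following observation. If $J$ is a symmetric involution and $-1\le S\le D$, then
$$\text{every non-real eigenvalue }\beta\text{ of }JS\text{ has }|\beta|\le\sqrt D . \tag{7}$$
Indeed, $Sf=\beta Jf$ forces $\langle Sf,f\rangle=0$, and $S^2\le(D-1)S+D$.

**Lemma 4** *If a model is below the Kesten–Stigum bound and $KS$ has no real eigenvalue of modulus at least one, then it is twist-stable with one constant on all $d$-regular graphs.*

*Proof:* The range of $L^O$ lies in the subspace where the entry at $(i,j)$ depends only on $\omega_{ij}$. It suffices to bound the inverse there. On that subspace $L^O=B^O\otimes KS/D$, where $B^O$ is the twisted non-backtracking matrix.

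The matrix $B^O$ is a symmetric involution times a symmetric matrix with eigenvalues in $\{-1,D\}$. By Jordan's lemma on two projections, it is an orthogonal sum of blocks of this form and of size at most two. These blocks range over a compact family. Their real eigenvalues have modulus at most $D$, and the others satisfy (7). No product of such an eigenvalue with an eigenvalue of $KS/D$ lies in $[1,\infty)$. Compactness gives the uniform bound. $\square$

Real eigenvalues of modulus between $1$ and $\sqrt D$ do occur, for instance in the Ising model beyond uniqueness. A very weak interaction at a large distance removes them.

**Theorem 3** *Let a symmetric model be below the Kesten–Stigum bound, and let $\varepsilon>0$. There is a symmetric model on a set $\Omega'$ satisfying the hypotheses of lemma 4, and a map $\Omega'\to\Omega$ taking its edge beliefs to within total variation $\varepsilon$ of the original ones.*

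### 6.1 Recording a Neighborhood

The beliefs define a Markov field $W$ on the infinite $d$-regular tree. Let $\mathcal E$ be the space of mean-zero square-integrable functions $f(W;i,j)$ of the field and a directed edge that are invariant under tree automorphisms. Define
$$\mathcal Jf(i,j)=f(j,i),\qquad \mathcal Sf(i,j)=\sum_{l\sim i,\ l\ne j}f(i,l).$$
Both operators are self-adjoint, with $\mathcal J^2=I$ and $\mathcal S^2=(D-1)\mathcal S+D$.

The *$m$-type* of $(i,j)$ is the isomorphism class of the states within distance $m$ of $\{i,j\}$, with the directed edge distinguished. Let $\Pi_m$ be conditional expectation given the $m$-type. The types around a node, coupled across edges by reversal, form a symmetric model. Its operators are $\mathcal J$ and $\mathcal S_m=\Pi_m\mathcal S\Pi_m$. Reading off $\omega_{ij}$ recovers the original edge beliefs.

Call $f\in\mathcal E$ *forward* if it depends only on $\omega_{ij}$ and the $j$-side of the edge, and has mean zero given the $i$-side. Forward functions on distinct outward-pointing edges are orthogonal. Consequently $V=\mathcal{JS}/\sqrt D$ is an isometry of the forward functions into themselves.

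Let $\mathcal E_0$ be the mean-zero functions of $\omega_{ij}$, and put
$$\mathcal C=\mathcal E_0+\mathcal S\mathcal E_0,\qquad 
\mathcal Y=\{\mathcal Jc-E[\mathcal Jc\mid i\text{-side}]:c\in\mathcal C\}.$$
The conditional expectation here lies in $\mathcal E_0$. Thus $\mathcal Y$ consists of forward functions and $\mathcal C\oplus\mathcal Y$ is $\mathcal J$-invariant. The space $\mathcal C$ is $\mathcal S$-invariant. The orthogonal sum
$$\mathcal L_m=\mathcal C\oplus\bigoplus_{a=0}^{m}V^a\mathcal Y\oplus\bigoplus_{a=0}^{m-1}\mathcal SV^a\mathcal Y$$
is invariant under $\mathcal J$ and $\mathcal S_m$, and $\mathcal S_m$ vanishes on $V^m\mathcal Y$.

On the orthogonal complement of $\mathcal L_m$ in the range of $\Pi_m$,
$$(\mathcal{JS}_m)^{2m+2}=0 . \tag{8}$$
To prove this, note that the Markov property gives $(\mathcal{JS}_m)^n=\Pi_m(\mathcal{JS})^n\Pi_m$. For $n=2m+2$, each summand of $(\mathcal{JS})^nf$ depends only on states beyond one boundary edge of the neighborhood. Its conditional expectation is a function of the entry on that edge. Their sum therefore lies in $(\mathcal{JS})^{m+1}\mathcal E_0\subseteq\mathcal L_m$. Since the orthogonal complement is invariant, (8) follows.

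### 6.2 A Weak Interaction at the Boundary

Let $Q_m$ project onto $V^m\mathcal Y$, let $\alpha=m^{-3}$, and fix $\tau\in(0,1)$.

**Lemma 5** *There is a constant $C$ such that, for all large $m$ and all real $|t|\le\tau$,*
$$\big\|\big(I-t\mathcal J(\mathcal S_m-D\alpha Q_m)\big)^{-1}\big\|\le C^m .$$

*Proof:* By (8) we need only work on $\mathcal L_m$. Write a vector there as
$$c+\sum_{a\le m}V^au_a+\sum_{a<m}\mathcal SV^av_a,\qquad c\in\mathcal C,\quad u_a,v_a\in\mathcal Y .$$
Put $v_m=-\alpha u_m$ and $s=t\sqrt D$. The homogeneous equation becomes
$$c+u_0=t\mathcal J(\mathcal Sc+Dv_0),\qquad u_{a+1}=s\big(u_a+(D-1)v_a\big),\qquad v_a=sv_{a+1}, \tag{9}$$
for $0\le a<m$. The last two recursions give $v_0=-\theta_m(s)u_0$, where
$$\theta_m(s)=\frac{\alpha s^{2m}}{1+\alpha(D-1)\sum_{a=1}^ms^{2a}} .$$

These functions converge uniformly for $|s|\le\sqrt D$ to
$$\theta_\infty(s)=\begin{cases}0,&|s|\le1,\\ (1-s^{-2})/(D-1),&|s|>1.\end{cases}$$
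This is immediate for $|s|\ge1+\epsilon$. For $|s|\le1+\epsilon$, dropping the $1$ in the denominator shows that $0\le\theta_m=O(\epsilon+1/m)$.

We are left with the following map on the fixed space $\mathcal C\oplus\mathcal Y$:
$$M(t,\theta):\ c+u_0\mapsto c+u_0-t\mathcal J(\mathcal Sc-D\theta u_0).$$
We claim that $M(t,\theta_\infty)$ is invertible.

For $|s|\le1$, condition the equation $c+u_0=t\mathcal{JS}c$ on the $i$-side. This gives $c\in\mathcal E_0$ and $c=tKSc$. The Kesten–Stigum condition implies $c=0$, and then $u_0=0$.

For $|s|>1$, a kernel vector extends by $u_a=s^{-a}u_0$ and $v_a=-\theta_\infty u_a$ to a square-summable solution of (9) for all $a$. This is an eigenvector $f\in\mathcal E$ of $\mathcal{JS}$ with eigenvalue $\beta=1/t$, where $1<|\beta|<\sqrt D$. The vectors $f$ and $\mathcal Jf$ are independent, since otherwise $|\beta|\in\{1,D\}$. The quadratic relation for $\mathcal S$ gives
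$$\mathcal{JS}(\mathcal Jf)=(D-1)f+(D/\beta)\mathcal Jf .$$
Their span thus contains an eigenvector with eigenvalue $D/\beta$. It solves (9) for all $a$, with $t$ replaced by $\beta/D$ and $s$ by $1/s$. Square summability forces all its $v_a$ to vanish, and the first case then makes it zero. This contradiction proves the claim.

By compactness, $M(t,\theta_m)^{-1}$ is uniformly bounded for large $m$. With a right-hand side of norm one, the same elimination introduces terms of size $e^{O(m)}$. The only scalar division is by the denominator of $\theta_m$, which is at least one. This gives the bound. $\square$

*Proof of theorem 3:* Apply $V^m$ to an orthonormal basis of $\mathcal Y$. Each resulting function is $D^{-m/2}$ times a sum of $D^m$ bounded terms, which are conditionally independent and centered. Truncate these functions at $\pm m$, center them again, and collect them in a vector $\psi$. Its entries are bounded by $2m$. By Hoeffding's inequality, the operator $\tilde Q_m$ with kernel $\psi(\omega)\cdot\psi(\omega')$ satisfies
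$$\|\tilde Q_m-Q_m\|\le e^{-\Omega(m^2)} .$$
For large $m$, the operator in lemma 5 therefore remains invertible with $\tilde Q_m$ in place of $Q_m$.

Let $\mu_m$ be the law of the $m$-types around a node, with marginal $p_m$. Replace it by
$$\mu'=\tau\mu_m+p_m^{\otimes d}\Big(1-\tau-\tau\alpha\sum_{a<a'}\psi(\omega_a)\cdot\psi(\omega_{a'})\Big).$$
Since $\alpha m^2\to0$, this is an exchangeable probability law with marginal $p_m$ for large $m$. Couple the types across an edge by reversal with probability $\tau$, and independently otherwise. The new operators are
$$K'=\tau\mathcal J,\qquad S'=\tau(\mathcal S_m-D\alpha\tilde Q_m).$$
The invertibility just shown excludes real eigenvalues of $K'S'$ with modulus at least one. By (7), the other eigenvalues have modulus at most $\tau\sqrt D$. The edge beliefs have changed by at most $3(1-\tau)$ in total variation, so it suffices to take $\tau$ close to one. $\square$

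## 7 The Hierarchy on Regular Graphs

Let $X$ be a random labelling of the $d$-regular tree by a finite alphabet, with law invariant under automorphisms. Consider the mean-zero square-integrable invariant functions $f(X;i)$, and put $\mathcal Af(i)=\sum_{j\sim i}f(j)$. Following the terminology of [3], we call $X$ *Ramanujan* if $\|\mathcal A\|\le2\sqrt D$.

**Theorem 4** *Let $d\ge3$, and let $b$ be a symmetric law on pairs from a finite alphabet. Assume one of the following.*

1. *The law $b$ is positive and its matrix $T$ satisfies $D\|T\|^2\le1$.*
2. *The law $b$ is that of two neighboring labels in a Ramanujan process.*

*For every $\varepsilon>0$ there are $\lambda,c>0$ such that every $d$-regular $(N,\lambda)$-sparse graph with $cN\ge1$ has a pseudo-distribution of level $\lfloor cN\rfloor$ whose edge marginals all equal one symmetric law within total variation $\varepsilon$ of $b$. In case 1 with strict inequality, one may take $\varepsilon=0$.*

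*In particular, every $d$-regular graph of sufficiently large girth $g$ has such a pseudo-distribution of level $e^{\Omega(g)}$.*

*Proof:* It suffices to approximate $b$ by a symmetric model below the Kesten–Stigum bound, with the label a symmetric function of $W_i$. Theorem 3, lemma 4, theorem 2 and theorem 1 then apply in turn, and (1) gives the statement about girth.

In case 1, let all entries of $W_i$ equal $x_i$, and use the coupling $\tau b+(1-\tau)p\otimes p$. Then $KS=\tau DT$.

In case 2, define $\mathcal E,\mathcal J,\mathcal S,\Pi_m$ for the process $X$. The operator $P=(\mathcal S+I)/d$ projects onto the functions that do not depend on the head of the edge, and $dP\mathcal JP=\mathcal A$. For $z\neq\pm1$, the operator $(I-z\mathcal{SJ})(I+z\mathcal J)^{-1}$ is block triangular with respect to $P$. Its diagonal blocks are $I$ and
$$\frac{I-z\mathcal A+Dz^2}{1-z^2}.$$
This is the Ihara–Bass identity. The last block is invertible for $|z|<1/\sqrt D$, so $\mathcal{JS}$ has spectral radius at most $\sqrt D$.

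To obtain a finite model we average the projections, as for a quasicentral approximate unit [2]:
$$\bar\Pi=\frac1m\sum_{a=m+1}^{2m}\Pi_a .$$
This commutes with $\mathcal J$. The operator $\mathcal S$ is block tridiagonal with respect to the increments of the $\Pi_a$, so $\|[\bar\Pi,\mathcal S]\|\le2D/m$.

Use the $2m$-types around a node as its state. Across an edge, with probability $\tau$, choose $a\in(m,2m]$ uniformly and draw the two types independently given that their $a$-types are a common sample and its reversal. Otherwise draw them independently. Then $KS=\tau\bar\Pi\mathcal{JS}$ on the range of $\Pi_{2m}$, and
$$\|(KS)^n\|\le\tau^n\|(\mathcal{JS})^n\|+O_n(1/m).$$
Taking first $n$ and then $m$ large makes this less than $D^{n/2}$. The labels on an edge have a law within $1-\tau$ of $b$.

Finally, the laws attainable with $\varepsilon=0$ form a convex set, since pseudo-distributions can be mixed. Its closure contains every law of case 1. A convex set in finite dimensions contains the relative interior of its closure, which proves the assertion about strict inequality. $\square$

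For a symmetric function $w$ of two labels, let $\mathrm{val}_k(G)$ be the largest edge average of $\tilde Ew(x_i,x_j)$ at level $k$. Let $w^*$ be the supremum of $Ew(X_i,X_j)$ over Ramanujan processes.

**Theorem 5** *Fix $d\ge3$ and $w$. Let $G_n$ be $d$-regular graphs with girths $g_n\to\infty$, all of whose adjacency eigenvalues except the largest have modulus at most $2\sqrt D+o(1)$. For every $\varepsilon>0$ there are $k_0,c>0$ such that, for all large $n$,*
$$|\mathrm{val}_k(G_n)-w^*|\le\varepsilon\qquad\text{whenever }k_0\le k\le e^{cg_n}.$$

*Proof:* The lower bound is theorem 4. If the upper bound fails, a subsequence has pseudo-distributions of unbounded level with value greater than $w^*+\varepsilon$.

We use global correlation rounding [7]. Fix a radius $r$ and an integer $s$, and condition successively on the labels of independent uniformly chosen $r$-balls. By the entropy chain rule, after some number at most $s$ of these steps, the expected mutual information between two further balls is $O_r(1/s)$. The expected objective is unchanged. By Markov's inequality, some conditioning has value at least $w^*+\varepsilon/2$ and average mutual information $O_{r,\varepsilon}(1/s)$. Conditioning costs only $O_r(s)$ levels.

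Let $r,s\to\infty$ slowly, so that this information tends to zero and the remaining level tends to infinity. Choose a uniform root and a uniform identification of its neighborhood with a ball of the tree. A subsequence converges to an invariant process $X$ with value at least $w^*+\varepsilon/2$.

Let $f$ be an invariant function of finite radius with mean zero under $X$, and let $f_i$ be its value at node $i$ of $G_n$. By Pinsker's inequality, $\tilde E(\operatorname{avg}_if_i)^2\to0$. The matrix $\tilde E[f_if_j]$ is positive semi-definite, so the eigenvalue assumption gives
$$\Big|\operatorname{avg}_i\sum_{j\sim i}\tilde E[f_if_j]\Big|\le2\sqrt D\,\operatorname{avg}_i\tilde Ef_i^2+o(1).$$
Such functions $f$ are dense. Thus $X$ is Ramanujan, contradicting the definition of $w^*$. $\square$

### 7.1 Independent Sets and Cuts

Suppose that each node with label $a$ has exactly $M_{aa'}$ neighbors with label $a'$, arranged uniformly at random. Here $M$ is an irreducible reversible matrix with row sums $d$, and the root label is stationary. The root label determines the labelled rooted tree up to isomorphism, so $\mathcal A$ acts as $M$. The process is therefore Ramanujan when the nontrivial eigenvalues of $M$ lie in $[-2\sqrt D,2\sqrt D]$. These are the structures used in [4, 13].

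**Corollary** *Fix $d\ge3$ and $\varepsilon>0$. Let $s=\lfloor2\sqrt{d-1}\rfloor$, and let $s'$ be the largest integer at most $s$ with the parity of $d$. On every $d$-regular graph of sufficiently large girth $g$, the relaxations of level $e^{\Omega(g)}$ have value at least*
$$\frac{s}{d+s}-\varepsilon\quad\text{for the independence ratio},\qquad \frac12+\frac{s'}{2d}-\varepsilon\quad\text{for the cut fraction}.$$

*Proof:* Apply theorem 4 to the processes with matrices
$$\begin{pmatrix}0&d\\ s&d-s\end{pmatrix},\qquad \frac12\begin{pmatrix}d-s'&d+s'\\ d+s'&d-s'\end{pmatrix}.$$
Their nontrivial eigenvalues are $-s$ and $-s'$. For independent sets, replace the indicator $x_i$ by $x_i\prod_{j\sim i}(1-x_j)$. This enforces the constraints identically. It divides the level by at most $d+1$ and changes the density by $O(d\varepsilon)$. $\square$

Both values agree with the eigenvalue bounds for Ramanujan graphs up to $O(1/d)+\varepsilon$. If $d-1$ is a square, the first is exactly Hoffman's bound, apart from $\varepsilon$.

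The exponential dependence on $g$ cannot be improved. For large fixed $d$, a random regular graph on $n$ nodes has independence ratio $O(\log d/d)$ except with probability $e^{-\Omega(n)}$. It has girth $\Omega(\log n)$ with probability $e^{-o(n)}$ [16]. Some graphs have both properties, and on them the exact level $n=e^{O(g)}$ certifies the small ratio.

## 8 Discussion

On a tree, linear response stops after finitely many steps and is exact. We have shown that termination alone implies consistency at exponentially many levels on graphs of bounded degree and large girth. For symmetric models below the Kesten–Stigum bound, hidden variables supply termination at an arbitrarily small price.

Because theorem 4 covers every regular graph of large girth, it also limits what a designed graph can achieve. Whatever algebraic structure a regular graph of fixed degree and logarithmic girth has, a sum-of-squares certificate beating the corollary needs degree $n^{\Omega(1)}$. For graphs that are $(\Omega(n),\lambda)$-sparse with $\lambda$ large enough, it needs linear degree.

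Several questions remain open. Theorem 3 uses the symmetry of the regular tree, so for inhomogeneous beliefs we require twist stability. We do not know whether the Kesten–Stigum condition suffices there. Theorem 1 permits hard constraints, but theorems 2 and 3 introduce noise, so exact colorability is not covered. In theorem 4 the covariances of distant nodes are those of the enlarged model. Whether the original linear response covariances extend to the same level is also open.

## References

[1] N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18, 2002.

[2] W. Arveson. Notes on extensions of C\*-algebras. *Duke Mathematical Journal*, 44, 1977.

[3] Á. Backhausz, B. Szegedy, and B. Virág. Ramanujan graphings and correlation decay in local algorithms. *Random Structures and Algorithms*, 47, 2015.

[4] A.S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A.S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In *Conference on Learning Theory*, 2021.

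[5] J. Banks, R. Kleinberg, and C. Moore. The Lovász theta function for random regular graphs and community detection in the hard regime. arXiv:1705.01194, 2017.

[6] B. Barak, S.O. Chan, and P.K. Kothari. Sum of squares lower bounds from pairwise independence. In *Symposium on Theory of Computing*, 2015.

[7] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Foundations of Computer Science*, 2011.

[8] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *Symposium on Theory of Computing*, 2009.

[9] M. Chertkov and V.Y. Chernyak. Loop series for discrete statistical models on graphs. *Journal of Statistical Mechanics*, 2006.

[10] P.K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *Symposium on Theory of Computing*, 2017.

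[11] P.K. Kothari, A. Potechin, and J. Xu. Sum-of-squares lower bounds for independent set in ultra-sparse random graphs. arXiv:2406.18429, 2024.

[12] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

[13] D. Kunisky and X. Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. arXiv:2404.17012, 2024.

[14] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988. (The nonbipartite graphs constructed there satisfy the hypotheses of theorem 5, with logarithmic girth.)

[15] S. McCullough. Factorization of operator-valued polynomials in several non-commuting variables. *Linear Algebra and its Applications*, 326, 2001.

[16] B.D. McKay, N.C. Wormald, and B. Wysocka. Short cycles in random regular graphs. *Electronic Journal of Combinatorics*, 11, 2004.

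[17] P. McMullen. On simple polytopes. *Inventiones Mathematicae*, 113, 1993.

[18] S. Mohanty, P. Raghavendra, and J. Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. arXiv:1911.01411, 2019.

[19] M.J. Wainwright and M.I. Jordan. Semidefinite relaxations for approximate inference on graphs with cycles. Technical Report UCB/CSD-3-1226, UC Berkeley, 2003.

[20] M. Welling and Y.W. Teh. Linear response algorithms for approximate inference in graphical models. *Neural Computation*, 16, 2004.
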